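\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\PDF}{P_{\rm DF}}

\begin{document}
\title{Between Linear and Decision-Feedback MIMO Transceivers: Optimal Power Allocation with Any Number of Cancellation Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least transmit power that meets per-stream mean-square-error targets on a known point-to-point MIMO channel when the receiver works in $r$ stages. The streams of a stage are detected in parallel by linear filters and are cancelled, without error, before the next stage. With one stage, or one stream per stage, the problem is known to reduce to water-filling under triangular constraints. We show that for every given assignment of streams to stages it reduces to a convex separable program of polynomial size, in which triangular constraints are coupled by Horn's eigenvalue inequalities. At the power of the fully sequential design, $r$ stages meet all $N$ targets to within a factor $(\lambda_1/\lambda_N)^{1/r}$, where $\lambda_n$ are the eigenmode gains. The exponent is best possible. We also characterize when there is no loss at all. On an i.i.d.\ Rayleigh channel with $N$ antennas at one end and $\beta N$ at the other, $\beta\ge3$, and $N$ streams of a fixed common rate of at least $2.5$ bits, exactly three stages are needed to reach capacity, with probability tending to one as $N$ grows.
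\end{abstract}

\section{Introduction}

The subject of this paper is the transceiver design problem
\begin{align}\label{Q}
(\mathcal Q):\quad \min_F\quad&\tr(F^HF)\\
\text{subject to}\quad&1-v_n^HK_b^{-1}v_n\le e^{-R_n},\quad n\in S_b,\ 1\le b\le r,\nonumber
\end{align}
where $v_n$ is the $n$th column of $V=HF$ and
\begin{equation}\label{K}
K_b=I+\sum_{n\in S_b\cup\dots\cup S_r}v_nv_n^H,\qquad K_{r+1}=I.
\end{equation}
The complex channel matrix $H\ne0$ is known at both ends, $F$ precodes $N$ independent unit-variance streams, and the noise is white with unit variance. The partition $\cS=(S_1,\dots,S_r)$ of $\{1,\dots,N\}$ assigns the streams to stages, of sizes $N_b\ge0$.

The left side of each constraint is the mean-square error (MSE) of the best linear estimate of stream $n$ once the earlier stages have been cancelled. As usual, past decisions are assumed correct. The targets are written as rates $R_1\ge\dots\ge R_N\ge0$ in nats, since with Gaussian codes an MSE of $e^{-R}$ supports rate $R$. The optimal value is denoted by $P(\cS)$, and is $+\infty$ if the targets cannot be met.

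\subsection{Motivation and contributions}

D'Amico, Sanguinetti and Palomar \cite{DSP} gave one water-filling algorithm for all convex separable problems with triangular and box constraints, and showed that many power allocation problems take this form. Two of their main examples are the extreme cases of $(\mathcal Q)$. For $r=1$ it is the linear transceiver, which detects all streams at once but may need much more power. With one stream per stage it is the decision-feedback (DF) transceiver, which needs the least power but makes $N$ decisions in sequence.

One algorithm thus solves both ends of the trade-off between power and receiver latency. We ask what lies between them. Problem $(\mathcal Q)$ is nonconvex, and the majorization theorems that settle the two ends do not describe the intermediate cases. Our results are the following.
\begin{enumerate}
\item For every channel, targets and partition, $P(\cS)$ is the value of a convex separable program of size $O(rN^2)$ (Theorem~\ref{main}).
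\item At the power of the DF design, $r$ stages meet every MSE target to within a factor $(\lambda_1/\lambda_N)^{1/r}$. For no $r$ can the exponent be improved (Theorem~\ref{law}).
\item We characterize when $r$ stages match the DF design exactly, and show that a round-robin assignment is optimal for this purpose. When the triangular constraints have slack, the number of stages needed is bounded in terms of the shape of the water-filling solution, with no dependence on $N$ (Theorem~\ref{exact}).
\item For equal, sufficiently high rates on large Rayleigh channels with antenna ratio at least three, this number is three (Theorem~\ref{ray}).
\end{enumerate}

\subsection{Related work}

The linear case is due to Palomar, Lagunas and Cioffi \cite{PLC}, and the DF case to Jiang, Hager and Li \cite{JHL}; see also \cite{GMD,Xu,SD}. Successive detection of groups goes back to \cite{Var}. The block decompositions of \cite{KKE,Fang} control the determinants of the diagonal blocks, which suits joint detection within a group. In $(\mathcal Q)$ each stream is detected separately, so the whole spectrum of each block matters. Cheaper implementations of the DF design are given in \cite{LV}. We know of no earlier solution of $(\mathcal Q)$ for general partitions.

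Theorem~\ref{main} is obtained by connecting $(\mathcal Q)$ with the solutions of Horn's and Thompson's conjectures \cite{Kly,KT,Ful,Kly2}. The optimality of round robin comes from a theorem of Lam, Postnikov and Pylyavskyy \cite{LPP}. The quantitative bounds come from a dimension count, of a kind that is standard in Schubert calculus and was used by Reineke \cite{Rei} to obtain dimension expanders.

For equal rates, our zero-loss criterion asks whether a matrix is a sum of $r$ projections. Scalar matrices are treated in \cite{KRS,BLR}, and explicit constructions for some other spectra are given in \cite{tetris}. A finiteness theorem in II$_1$ factors is proved in \cite{CFY}.

\subsection{Organization}

Section II collects two reductions and the published results that we use. Section III states the convex program and recovers the precoder from it. Section IV studies the number of stages, and Section V treats two channel models. Section VI concludes. Proofs are in the appendices.

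\section{Preliminary results and discussions}

We write $\eig(A)$ for the eigenvalues of $A$ in nonincreasing order. Functions and inequalities act on vectors entrywise. For nonincreasing vectors, $x\prec y$ means that the partial sums of $x$ are at most those of $y$ and the totals agree. The vector $R^b\in\mathbb R^N$ lists the rates of stage $b$ in nonincreasing order, followed by zeros.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the largest eigenvalues of $H^HH$, padded with zeros if necessary. The power needed to load rates $c\ge0$ on these modes is
\[
p(c)=\sum_{n=1}^N\frac{e^{c_n}-1}{\lambda_n},
\]
with $0/0=0$ and $x/0=+\infty$ for $x>0$.

\subsection{Two reductions}

Both lemmas are in essence contained in \cite{PLC}.

\begin{lemma}\label{gram}
The MSEs in \eqref{Q} depend only on $G=V^HV$. If $G\succeq0$ and $c=\log\eig(I+G)$, the least power of a precoder with $F^HH^HHF=G$ is $p(c)$.
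\end{lemma}

\begin{lemma}\label{stage}
Let $K'\succeq K\succ0$ be $N\times N$, and let $a=\log\eig(K^{-1}K')$ have at most $m$ nonzero entries. Let $\rho_1\le\dots\le\rho_m$. There is an $N\times m$ matrix $X$ with $XX^H=K'-K$ and $[(I+X^HK^{-1}X)^{-1}]_{nn}\le\rho_n$ for all $n$ if and only if
\[
\sum_{n\le j}e^{-a_n}\le\sum_{n\le j}\rho_n,\qquad j=1,\dots,m.
\]
\end{lemma}
\begin{proof}See Appendix A for both lemmas.\end{proof}

\subsection{The sequential benchmark}

With one stream per stage, the least power is \cite{JHL}
\begin{equation}\label{DF}
\PDF=\min\Big\{p(c):c\ge0,\ \sum_{n\le j}c_n\ge\sum_{n\le j}R_n\ \ \forall j\Big\}.
\end{equation}
With $x_n=-c_n$, this is the first problem of \cite[Sec.~V-C]{DSP}. Its minimizer $c^\star$ is unique by strict convexity. It is nonincreasing, because sorting preserves feasibility and does not raise the cost. Its total equals that of $R$, since otherwise its last nonzero entry could be lowered. Hence $R\prec c^\star$.

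If $\lambda_N>0$, then \cite[Thm.~1]{DSP} gives
\begin{equation}\label{wf}
c_n^\star=[\log(\sigma_n\lambda_n)]_+ ,
\end{equation}
where $\sigma_j\ne\sigma_{j+1}$ only if the $j$th constraint of \eqref{DF} is tight.

\subsection{Sums of Hermitian matrices}

For nonincreasing $a^1,\dots,a^r\in\mathbb R^N$, let $\cH(a^1,\dots,a^r)$ be the set of vectors $\eig(A_1+\dots+A_r)$ with $A_b$ Hermitian and $\eig(A_b)=a^b$. We use four published facts.

\emph{(F1)} \cite{Kly,KT,Ful}. The tuples $(a^1,\dots,a^r,c)$ with $c\in\cH(a^1,\dots,a^r)$ form a rational polyhedral cone. It is the projection of an explicit cone with $O(rN^2)$ variables and inequalities, obtained by using one Knutson--Tao hive for each partial sum. A nonnegative integer tuple belongs to it if and only if the Schur function $s_c$ occurs in $s_{a^1}\cdots s_{a^r}$.

\emph{(F2)} \cite{Kly2}. We have $c\in\cH(a^1,\dots,a^r)$ if and only if there are matrices $T_b$ with singular values $e^{a^b/2}$ whose product $T_r\cdots T_1$ has singular values $e^{c/2}$.

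\emph{(F3)} \cite{Ful2}. For $b=0,\dots,r$, let $a^b$ be nonincreasing and let $0=Y_0^b\subset\dots\subset Y_N^b=\mathbb C^N$ be a complete flag. Suppose that every subspace $W$ satisfies
\[
\sum_{b,n}a_n^b\big[\dim(W\cap Y_n^b)-\dim(W\cap Y_{n-1}^b)\big]\le0 .
\]
Then there are Hermitian $A_b$ with $\eig(A_b)=a^b$ and $\sum_bA_b\preceq0$. (The theorem in \cite{Ful2} requires the trace inequality and one inequality for each nonzero product of Schubert classes. Such a product forces the Schubert varieties of any flags to meet, so our hypothesis implies all these inequalities.)

\emph{(F4)} \cite[Thm.~13]{LPP}. Let $\mu_1\ge\mu_2\ge\cdots$ list all parts of the integer partitions $a^1,\dots,a^r$. Then $\prod_bs_{(\mu_b,\mu_{b+r},\dots)}-\prod_bs_{a^b}$ is a nonnegative combination of Schur functions.

We also need an elementary observation. Suppose that $c\in\cH(a^1,\dots,a^r)$, where $a^b\ge0$ has at most $N_b$ nonzero entries. Write $A_b=X_bX_b^H$, where $X_b$ has $N_b$ orthogonal columns, and put $X=[X_1\cdots X_r]$. The $N\times N$ matrix $Z=X^HX$ then satisfies
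\begin{equation}\label{Z}
\eig(Z)=c,\qquad Z_{bb}=\diag(a_1^b,\dots,a_{N_b}^b).
\end{equation}

\section{The main result}

\begin{theorem}\label{main}
For every channel, targets and partition, $P(\cS)$ equals the value of the convex program
\begin{align}\label{C}
\min_{c,\,a^1,\dots,a^r}\quad&\sum_{n=1}^N\frac{e^{c_n}-1}{\lambda_n}\\
\text{\rm subject to}\quad&\sum_{n\le j}e^{-a_n^b}\le\sum_{n\le j}e^{-R_n^b},\quad j\le N_b,\ b\le r,\nonumber\\
&a_1^b\ge\dots\ge a_N^b\ge0,\quad a_n^b=0\ \ (n>N_b),\nonumber\\
&c\in\cH(a^1,\dots,a^r).\nonumber
\end{align}
The last constraint is linear in $O(rN^2)$ auxiliary variables. When the value is finite, both minima are attained.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

Each stage therefore behaves like a linear transceiver with its own triangular constraints. Its rates $a^b$ are the eigenvalues of a matrix, and the rates of different stages add as matrices. For $r=1$ we have $c=a^1$, and $x_n=e^{-c_n}$ gives the problem of \cite[Sec.~V-B]{DSP}. With one stream per stage the summands have rank at most one, and the Schur--Horn theorem gives \eqref{DF}.

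To obtain a precoder, a sum of matrices must be turned into a chain of covariances \eqref{K}. For Hermitian $A=U\diag(\alpha)U^H$, with $\alpha$ nonincreasing, and $K\succ0$, define
\[
\phi_A(K)=UL\diag(e^\alpha)L^HU^H,
\]
where $U^HKU=LL^H$ and $L$ is upper triangular. The next lemma is a damped, quantitative form of the fixed-point argument of Kapovich, Leeb and Millson \cite{KLM}.

\begin{lemma}\label{chain}
Let $A_1,\dots,A_r$ be Hermitian. Put $A_0=-\sum_{b\ge1}A_b$, $\Lambda=\sum_{b\ge0}\|A_b\|_F$ and $\Phi=\phi_{A_0}\circ\dots\circ\phi_{A_r}$. For $0<\eta<1$, start from $K=I$ and repeat $K\leftarrow\Phi(K)^{1-\eta}$ a total of $\lceil\eta^{-1}\log\eta^{-1}\rceil$ times. Set $K_{r+1}=K$ and $K_b=\phi_{A_b}(K_{b+1})$. Then $\log\eig(K_{b+1}^{-1}K_b)=\eig(A_b)$, and
\[
\big\|\log\eig(K_{r+1}^{-1}K_1)-\eig(-A_0)\big\|_\infty\le5\Lambda\sqrt\eta .
\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

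\begin{algorithm}[t]
\caption{Precoder for $(\mathcal Q)$, with tolerance $\epsilon>0$.}
\begin{enumerate}
\item Solve \eqref{C}. Let $m=\min\{N,\rank H\}$.
\item Find $m\times m$ Hermitian $A_b$ with eigenvalues $a_1^b,\dots,a_m^b$ whose sum has eigenvalues within $\epsilon$ of $c_1,\dots,c_m$.
\item Compute $K_1,\dots,K_{r+1}$ by Lemma~\ref{chain}, with $5\Lambda\sqrt\eta\le\epsilon$.
\item Replace each $K_b$ by $(K_{r+1}^{-1/2}K_bK_{r+1}^{-1/2})\oplus I_{N-m}$.
\item Factor $K_b-K_{b+1}=V_bV_b^H$ as in Lemma~\ref{stage}. The columns of $V_b$ are the vectors $v_n$, $n\in S_b$.
\item Build $F$ from $G=V^HV$ as in Lemma~\ref{gram}.
\end{enumerate}
\end{algorithm}

For feasible targets, the three lemmas show that the output of Algorithm 1 meets every target, with power at most $\sum_{n\le m}(e^{c_n+2\epsilon}-1)/\lambda_n$. Matrices of order $m$ suffice in step 2, because positive semidefinite summands are supported on the range of their sum. For rational data, the randomized algorithm of Franks \cite{Fra}, applied to each partial sum, performs that step in time polynomial in the input size and the inverse relative accuracy.

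\subsection{Remarks}

\begin{remark}
The set $\cH$ is symmetric in its arguments. Hence $P(\cS)$ does not depend on the order in which the stages are decoded, even when their sizes and targets differ.
\end{remark}

\begin{remark}
Theorem~\ref{main} takes the partition as given. If $\rank H=1$, each $a^b$ has at most one nonzero entry, and \eqref{C} has a finite value exactly when $\sum_{n\in S_b}(1-e^{-R_n})<1$ for all $b$. Minimizing the power over partitions into $r$ stages therefore contains bin packing. The results below avoid this difficulty by using one fixed partition.
\end{remark}

\section{The number of stages}

The \emph{round-robin} partition deals out the streams in order of rate: $S_b=\{b,b+r,b+2r,\dots\}\cap\{1,\dots,N\}$. Let $\bar c$ be the mean of the entries of $c^\star$, and put
\[
\Delta=c_1^\star-c_N^\star,\qquad D=\min_x\frac1N\sum_n|c_n^\star-x| .
\]

\subsection{The loss with $r$ stages}

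\begin{theorem}\label{law}
For every channel, targets and $r\ge1$, let
\[
\varepsilon=\frac1r\min\Big\{\Delta,\ \log\frac{\lambda_1}{\lambda_N}\Big\}.
\]
With the round-robin partition, some precoder of power at most $\PDF$ gives every stream $n$ a rate of at least $R_n-\varepsilon$.

For every $r$ and every $\gamma<1$, this fails for some channel and targets when $\varepsilon$ is replaced by $\gamma\varepsilon$, even if any partition into $r$ stages is allowed.
\end{theorem}
\begin{proof}See Appendices C and D.\end{proof}

For example, if the $N$ mode gains span $20$ dB, ten stages bring every MSE to within $2$ dB of its target, whatever the targets and the number of streams.

\subsection{Zero loss}

Let $r^\star$ be the least $r$ for which some partition into $r$ stages has $P(\cS)=\PDF$.

\begin{theorem}\label{exact}
For every channel and targets, the following hold.
\begin{enumerate}
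\item[(a)] $P(\cS)\ge\PDF$, with equality if and only if $c^\star\in\cH(R^1,\dots,R^r)$.
\item[(b)] If some partition into $r$ stages gives equality, so does round robin.
\item[(c)] Suppose that $\Delta>0$ and that, for some $\kappa\in(0,1]$,
\begin{equation}\label{slack}
\sum_{n\le j}(R_n-\bar c)\le(1-\kappa)\sum_{n\le j}(c_n^\star-\bar c)\quad\text{for all }j.
\end{equation}
Then $r^\star\le\lceil(1+1/\kappa)\Delta/D\rceil$. In particular, for equal rates, $r^\star\le\lceil2\Delta/D\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices C and D.\end{proof}

Once the algorithm of \cite{DSP} has produced $c^\star$, parts (a) and (b) give $r^\star$ by bisection, with one linear feasibility problem per step. If some constraints of \eqref{DF} with $j<N$ are tight, one can cut the indices after each of them. Condition \eqref{slack} then holds within each block of length at least two, for some $\kappa>0$. Taking direct sums shows that $r^\star$ is at most the largest of the blockwise bounds, where a block of length one needs one stage.

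\section{Particularization to channel models}

In this section all streams have the same rate $R_0>0$. Then $c^\star$ is the classical water-filling solution. On a channel of rank at most $N$, the capacity at power $\PDF$ is $NR_0$. So $r^\star$ is the number of stages needed to reach capacity with $N$ separately decoded codes of equal rate.

\subsection{Large antenna arrays}

\begin{theorem}\label{ray}
Let $H$ be $M\times N$ or $N\times M$, with i.i.d.\ $\mathcal{CN}(0,1)$ entries and $M/N\to\beta\in(1,\infty)$. Put $t=\beta^{-1/2}$, and fix $R_0>-2\log(1-t)$. With probability tending to one as $N\to\infty$,
\[
3\le r^\star\le\Big\lfloor\frac{8\artanh t}{\pi t}\Big\rfloor+1 .
\]
In particular, $r^\star=3$ with probability tending to one if $\beta\ge3$ and $R_0$ is at least $2.5$ bits.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

For $\beta\ge4/3$ the upper bound is at most four. A simple alternative is to split the modes into independent groups and use a DF design in each. With all modes active, this is lossless only if the rates $c_n^\star$ in each group add up to a multiple of $R_0$, an event of probability zero. The loss of grouping may still be small for large $N$, a question related to complete mixability \cite{PWW}.

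\subsection{Multicarrier transmission}

Let the $\lambda_n$ be $N$ equally spaced samples of $|h(\omega)|^2$, where $h$ is a fixed continuous frequency response of nonconstant modulus. As $N$ grows, the water level converges to some $\sigma$, and the rate profile converges uniformly to $[\log(\sigma|h(\omega)|^2)]_+$. This function is bounded and nonconstant, so $\Delta/D$ has a finite limit. By Theorem~\ref{exact}(c), $r^\star$ stays bounded as the number of subcarriers grows, even if $h$ has spectral nulls.

\section{Conclusions}

The linear and DF problems solved in \cite{DSP} are the two ends of one family of convex separable programs. This family gives the exact minimum power for every given assignment of streams to cancellation stages. The worst-case rate loss with $r$ stages is $1/r$ of the spread of the water-filling rates. On the two channel models considered, a bounded number of stages removes the loss entirely. We have not addressed error propagation, or whether \eqref{C} can be solved by a finite water-filling procedure.

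\section*{Appendix A\\Proof of Lemmas 1 and 2 and Theorem 1}

Let $V_b$ collect the columns of $V$ in $S_b$, and $V_{\ge b}$ those in $S_b\cup\dots\cup S_r$. By the matrix inversion lemma, the error covariance of stage $b$ is
\begin{equation}\label{err}
I-V_b^HK_b^{-1}V_b=(I+V_b^HK_{b+1}^{-1}V_b)^{-1}.
\end{equation}
It is also the $S_b$ block of $(I+V_{\ge b}^HV_{\ge b})^{-1}$, so it depends only on $G$.

If $HF=V$, then $\rank G\le\rank H$ and $\tr(F^HF)\ge\tr((HH^H)^\dagger VV^H)$. On the range of $H$, this trace is at least the sum of products of oppositely ordered eigenvalues, which is $p(c)$. When $p(c)<\infty$, equality holds for
\[
F=\sum_{n:c_n>0}\sqrt{(e^{c_n}-1)/\lambda_n}\;u_nq_n^H,
\]
where $u_n$ and $q_n$ are orthonormal eigenvectors of $H^HH$ and $G$. This proves Lemma~\ref{gram}.

In Lemma~\ref{stage}, the factor $X$ exists and is determined up to a unitary matrix on the right. So $(I+X^HK^{-1}X)^{-1}$ ranges over all Hermitian matrices with eigenvalues $e^{-a_1}\le\dots\le e^{-a_m}$. Any $j$ diagonal entries add up to at least the sum of the $j$ smallest eigenvalues, which gives necessity.

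For sufficiency, put $d_n=\min\{\rho_n,\theta\}$, with $\theta$ chosen so that $\sum_{n\le m}(d_n-e^{-a_n})=0$. The $j$th partial sum of $d_n-e^{-a_n}$ is nonnegative as long as $\rho_j\le\theta$. From there on it is concave in $j$ and ends at zero, so it stays nonnegative. By the Schur--Horn theorem, $d$ is an attainable diagonal.

We turn to Theorem~\ref{main}. Let $F$ be feasible. By Lemma~\ref{gram}, we may replace $V$ by an $N\times N$ matrix with the same Gram matrix. Put
\[
a^b=\log\eig(K_{b+1}^{-1}K_b),\qquad c=\log\eig(K_1).
\]
Since $K_b-K_{b+1}=V_bV_b^H$, the vector $a^b$ is nonnegative and has at most $N_b$ nonzero entries. By \eqref{err} and Lemma~\ref{stage}, it satisfies the triangular constraints. The matrices $T_b=K_{b+1}^{-1/2}K_b^{1/2}$ have singular values $e^{a^b/2}$, and $T_r\cdots T_1=K_1^{1/2}$. By (F2), $c\in\cH(a^1,\dots,a^r)$. By Lemma~\ref{gram}, $p(c)\le\tr(F^HF)$.

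Conversely, take a feasible point of \eqref{C} with finite cost, and matrices $T_b$ from (F2). Put $L_b=T_r\cdots T_b$, $L_{r+1}=I$ and $K_b=L_bL_b^H$. Then $\log\eig(K_{b+1}^{-1}K_b)=a^b\ge0$, so $K_b\succeq K_{b+1}$. Lemma~\ref{stage} provides factors $V_b$ that meet the targets. As $I+VV^H=K_1$ has eigenvalues $e^c$, Lemma~\ref{gram} gives a feasible precoder of power $p(c)$.

Finally, the sublevel sets of \eqref{C} are compact, because $c$ is bounded on them and $\sum_{b,n}a_n^b=\sum_nc_n$. So the minima are attained.

\section*{Appendix B\\Proof of Lemma 3}

The identity $\log\eig(K^{-1}\phi_A(K))=\eig(A)$ follows from the definition of $\phi_A$. For the estimate, give the positive definite matrices the distance $d(K,K')=\|\log\eig(K^{-1}K')\|_2$. They form a Hadamard manifold, so the distance between two geodesics is convex, as are Busemann functions \cite{BH}.

For fixed $U$, the curve $K(\tau)=\phi_{\tau A}(K)$, $\tau\ge0$, is a geodesic of speed $\|A\|_F$. It stays within bounded distance of $e^{\tau A}$, because $\diag(e^{-\tau\alpha/2})L^{\pm1}\diag(e^{\tau\alpha/2})$ is bounded. The distance between two such curves is convex and bounded, hence nonincreasing. So $\phi_A$ and $\Phi$ are nonexpansive.

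These curves are the descent flow of $B_A$, the Busemann function of the ray $e^{\tau A}$ multiplied by $\|A\|_F$. This function is convex and $\|A\|_F$-Lipschitz, with value $0$ and gradient $-A$ at $I$. Convexity along the geodesic from $K(\tau)$ to $I$ gives
\[
\frac{d}{d\tau}\,d(K(\tau),I)^2\le-2B_A(K(\tau)).
\]
The convex function $\sum_{b\ge0}B_{A_b}$ has zero value and zero gradient at $I$, so it is nonnegative. The $r+1$ flows that make up $\Phi$ stay within distance $\Lambda$ of their starting point $K$. Integrating along them,
\begin{equation}\label{growth}
d(\Phi(K),I)^2\le d(K,I)^2+2\Lambda^2 .
\end{equation}

The map $K\mapsto K^{1-\eta}$ moves along geodesics toward $I$ and is a $(1-\eta)$-contraction. So the iteration has a fixed point $K_\infty$. Let $x=d(\Phi(K_\infty),I)$. Then $d(K_\infty,I)=(1-\eta)x$ and $d(K_\infty,\Phi(K_\infty))=\eta x$, and \eqref{growth} gives $x\le\Lambda\sqrt{2/\eta}$.

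The last iterate $K$ is within $\eta x$ of $K_\infty$. Therefore $d(K,\Phi(K))\le3\eta x\le\epsilon$, where $\epsilon=5\Lambda\sqrt\eta$, and so $e^{-\epsilon}K\preceq\Phi(K)\preceq e^\epsilon K$. Since $\log\eig(\Phi(K)^{-1}K_1)=\eig(-A_0)$, the claim follows from the minimax principle.

\section*{Appendix C\\A dimension count}

Throughout this appendix the partition is round robin. Let $U_b$ be the coordinate subspace of $\mathbb C^N$ indexed by $S_b$, and $G_k$ the one indexed by $\{1,\dots,k\}$. Call $W$ \emph{split} if $W=\bigoplus_b(W\cap U_b)$. Given a complete flag $\mathbb C^N=E_0\supset\dots\supset E_N=0$, define
\begin{align*}
\cI(W)&=\{d:W\cap E_{d-1}\ne W\cap E_d\},\\
\cJ(W)&=\{k:W\cap G_k\ne W\cap G_{k-1}\}.
\end{align*}
Both sets have $\dim W$ elements, and both grow with $W$. We write $x(\cI)=\sum_{n\in\cI}x_n$.

\begin{lemma}\label{crit}
Let $x$ and $c$ be nonnegative and nonincreasing. Suppose that, for some flag, $x(\cJ(W))\le c(\cI(W))$ for all split $W$. Then $\cH(x^1,\dots,x^r)$ contains a vector $c'\le c$, where $x^b$ is formed from $x$ as $R^b$ is from $R$.
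\end{lemma}
\begin{proof}
Apply (F3) with $a_n^0=-c_{N+1-n}$ and $Y_n^0=E_{N-n}$. For $b\ge1$, take $a^b=x^b$ and any complete flag that begins with the subspaces $U_b\cap G_k$. For arbitrary $W$, put $W'=\bigoplus_b(W\cap U_b)$. The sum in (F3) equals
\[
x(\cJ(W'))-c(\cI(W))\le x(\cJ(W'))-c(\cI(W'))\le0 .
\]
Hence there are matrices with $\sum_{b\ge1}A_b\preceq-A_0$ and $\eig(-A_0)=c$.
\end{proof}

Let $\inv(\cI)$ be the number of pairs $d'<d$ with $d\in\cI$ and $d'\notin\cI$.

\begin{lemma}\label{flag}
There is a flag with the following properties. Let $W$ be split, of dimension $w$ and codimension $v$, and put $\cI=\cI(W)$ and $\cJ=\cJ(W)$. Then
\begin{equation}\label{invb}
\inv(\cI)\le wv/r,
\end{equation}
and, for all nonincreasing $x\prec c$,
\begin{equation}\label{def}
x(\cJ)\le c(\cI)+\frac{wv}{Nr}(c_1-c_N).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Take any space that is a direct sum of $r$ subspaces whose dimensions differ by at most one. The split subspaces with dimension $w_b$ and codimension $v_b$ in the $b$th summand form a product of Grassmannians, of dimension $\sum_bw_bv_b$. If $w_b>w_{b'}$, then $v_b\le v_{b'}$. So Chebyshev's sum inequality gives $\sum_bw_bv_b\le wv/r$.

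Suppose that a relative position to a fixed $W$ has codimension greater than $wv/r$ in a variety of flags, or of subspaces. The flags in that position to some split $W$ then lie in a proper closed subvariety, by counting dimensions. There are finitely many positions, so a generic flag avoids all such positions.

The position $\cI(W)=\cI$ is a Schubert cell of codimension $\inv(\cI)$. This proves \eqref{invb}.

\emph{Step 2.} Let $f(d)=|\cI\cap\{1,\dots,d\}|$, which is the dimension of the image of $W$ in $\mathbb C^N/E_d$. Let $g(k)=|\cJ\cap\{1,\dots,k\}|=\dim(W\cap G_k)$, and let $\hat g$ be the least concave majorant of $g$ on $\{0,\dots,N\}$. We show that for a generic flag
\begin{equation}\label{hull}
f(d)\ge\hat g(d)-\frac{wv}{Nr}\quad\text{for all }d .
\end{equation}
Generically $E_d\cap G_d=0$, so $f(d)\ge g(d)$. It remains to compare $f(d)$ with the chord of $g$ between $k$ and $l$, for each $k<d<l$.

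Pass to the quotient $G_l/G_k$. Its indices are consecutive, so the dimensions of its $r$ summands differ by at most one. For generic $E_d$, the space $E_d\cap G_l$ maps injectively onto a generic subspace $E'$ of the quotient, of dimension $l-d$. The image $W'$ of $W\cap G_l$ is split. It has dimension $w'=g(l)-g(k)\le w$ and codimension $v'=l-k-w'\le v$.

Let $m=\dim(W'\cap E')$, and let $m'=m+v'-(l-d)$ be the codimension of $W'+E'$. This relative position has codimension $mm'$, so Step 1 gives $mm'\le w'v'/r$. Expanding $(w'-m)(v'-m')\ge0$ yields
\[
m(l-k)-w'(l-d)\le mm'\le w'v'/r .
\]
Injectivity gives $\dim(W\cap G_l\cap E_d)\le m$. Hence
\[
f(d)\ge g(l)-m\ge g(l)-w'\,\frac{l-d}{l-k}-\frac{w'v'}{r(w'+v')} .
\]
The first two terms on the right are the value of the chord at $d$. The function $w'v'/(w'+v')$ is nondecreasing in each variable, so it is at most $wv/N$. This proves \eqref{hull}. Only finitely many genericity conditions were imposed, so one flag satisfies all of them.

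\emph{Step 3.} The increments $\omega_n=\hat g(n)-\hat g(n-1)$ are nonincreasing, and $f(N)=g(N)=\hat g(N)=w$. Summation by parts gives
\begin{align*}
x(\cJ)&\le\sum_n\omega_nx_n\le\sum_n\omega_nc_n\\
&=c(\cI)+\sum_{d<N}(c_d-c_{d+1})\big(\hat g(d)-f(d)\big).
\end{align*}
The first inequality uses $g\le\hat g$, and the second uses $x\prec c$. Now \eqref{hull} gives \eqref{def}.
\end{proof}

\section*{Appendix D\\Proof of Theorems 2 and 3}

We use the flag of Lemma~\ref{flag}.

\emph{Theorem~\ref{law}, achievability.} Let $\varepsilon\ge\Delta/r$, $x=(R-\varepsilon)_+$, and let $k$ be the number of positive entries of $x$. For split $W$, the space $W_0=W\cap G_k$ is split. Since $R\prec c^\star$ and $wv/N\le w$, inequality \eqref{def} gives
\begin{align*}
x(\cJ(W))&=R(\cJ(W_0))-\varepsilon\dim W_0\\
&\le c^\star(\cI(W_0))\le c^\star(\cI(W)).
\end{align*}
By Lemma~\ref{crit}, some $c'\le c^\star$ lies in $\cH(x^1,\dots,x^r)$. Then $a^b=x^b$ and $c'$ are feasible in \eqref{C} for the targets $x$, at a cost of at most $\PDF$.

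Now let $\lambda_N>0$ and $\varepsilon=r^{-1}\log(\lambda_1/\lambda_N)$. Cut the indices after each tight constraint of \eqref{DF}. In each block we still have $R\prec c^\star$, and by \eqref{wf} the spread of $c^\star$ there is at most $\log(\lambda_1/\lambda_N)$. The partition restricts to a round robin on the block, up to relabeling the stages. Apply the previous argument to each block and take direct sums of the matrices.

\emph{Theorem~\ref{law}, sharpness.} Take $\lambda=(1,\dots,1,e^{-T})$ and equal rates $T(N-1)/N$. Then $c^\star=(T,\dots,T,0)$, $\PDF=(N-1)(e^T-1)$ and $\varepsilon=T/r$.

Suppose that some partition into $r$ stages gives every stream a rate $R'$ at this power, and take a corresponding feasible point of \eqref{C}. The power bound gives $c_1\le T+\log N$ and $c_N\le\log N$. The constraints with $j=N_b$ give $a_{\min}\ge R'-\log N$, where $a_{\min}$ is the least $a_n^b$ with $n\le N_b$.

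The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Applied to $c_1I-Z$, with $Z$ from \eqref{Z}, this gives $c_1-c_N\le r(c_1-a_{\min})$. Therefore $R'\le(1-1/r)T+2\log N$, and the loss is at least
\[
T/r-T/N-2\log N .
\]
This exceeds $\gamma T/r$ when first $N$ and then $T$ is chosen large enough.

\emph{Theorem~\ref{exact}(a).} Take a feasible point of \eqref{C}. The inequality $y\ge1-e^{-y}$ gives
\begin{equation}\label{tan}
a_n^b-R_n^b\ge e^{R_n^b}\big(e^{-R_n^b}-e^{-a_n^b}\big),
\end{equation}
strictly unless $a_n^b=R_n^b$. The weights $e^{R_n^b}$ are positive and nonincreasing in $n$. By summation by parts and the triangular constraints, the partial sums of the right side are nonnegative. So the partial sums of $a^b$ dominate those of $R^b$.

By \eqref{Z}, $\sum_{n\le j}c_n$ is at least the sum of any $j$ of the numbers $a_n^b$, $n\le N_b$. Hence it is at least $\sum_{n\le j}R_n$. Thus $c$ is feasible in \eqref{DF}, and $P(\cS)\ge\PDF$.

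Equality forces $c=c^\star$ at the optimum. The $a_n^b$ then have the same total as the $R_n$, so \eqref{tan} is always an equality, and $a^b=R^b$. Conversely, if $c^\star\in\cH(R^1,\dots,R^r)$, then $a^b=R^b$ and $c=c^\star$ are feasible.

\emph{Theorem~\ref{exact}(b).} For a fixed partition, consider the pairs $(R,c)$ with $R$ nonnegative and nonincreasing and $c\in\cH(R^1,\dots,R^r)$. By (F1) they form a rational polyhedral cone, which is generated by its integer points. By (F1) and (F4), each of these points lies in the cone of the round-robin partition. So the whole cone does.

\emph{Theorem~\ref{exact}(c).} Write $c=c^\star$. It suffices to prove $R(\cJ)\le c(\cI)$ for all split $W$. Indeed, the vector $c'\le c$ of Lemma~\ref{crit} has the same total as $c$, so it equals $c$, and (a) applies. The cases $w=0$ and $w=N$ are trivial.

Otherwise, let $\xi$ and $\zeta$ be independent and uniform on $\cI$ and on its complement, and put $\Gamma=\mathbb E(c_\xi-c_\zeta)$. Then, using \eqref{invb},
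\begin{equation}\label{gap}
c(\cI)=w\bar c+\frac{wv}N\Gamma,\qquad\theta:=\Pr(\zeta<\xi)=\frac{\inv(\cI)}{wv}\le\frac1r .
\end{equation}

For a fixed $d$, let $y=\Pr(\xi\le d)$ and $z=\Pr(\zeta\le d)$. The number $d/N$ lies between $y$ and $z$. Exactly one of $\xi,\zeta$ is at most $d$ with probability $y+z-2yz$. This is at least $\max\{y,z\}$ if $y,z\le1/2$, at least $\max\{1-y,1-z\}$ if $y,z\ge1/2$, and at least $1/2$ otherwise. Consequently,
\[
\mathbb E|c_\xi-c_\zeta|\ge\sum_{d<N}(c_d-c_{d+1})\min\Big\{\frac dN,1-\frac dN\Big\}=D .
\]
Since $c_\zeta>c_\xi$ requires $\zeta<\xi$, it follows that $\Gamma\ge D-2\Delta/r$.

Condition \eqref{slack} says that $R\prec(1-\kappa)c+\kappa\bar c$. Applying \eqref{def} to this pair and using \eqref{gap},
\begin{align*}
R(\cJ)-c(\cI)&\le\frac{wv}N\Big(\frac{(1-\kappa)\Delta}r-\kappa\Gamma\Big)\\
&\le\frac{wv}N\Big(\frac{(1+\kappa)\Delta}r-\kappa D\Big).
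\end{align*}
The right side is nonpositive for $r\ge(1+1/\kappa)\Delta/D$.

\section*{Appendix E\\Proof of Theorem 4}

The empirical distribution of the $\lambda_n/M$ converges in probability to the Marchenko--Pastur law, with density
\[
\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi t^2x},\qquad x_\pm=(1\pm t)^2,
\]
and the extreme eigenvalues converge to $x_\pm$ \cite{BS}. The limit law of $\log(\lambda_n/M)$ is therefore supported on an interval of length $\ell=4\artanh t$. Its density is positive in the interior and at most $1/\delta$, where $\delta=\pi t$.

Let $q_n$ be the upper $n/N$ quantile of this law. Then $q_n-q_{n+1}\ge\delta/N$. The quantile function is continuous and the extremes converge, so $\max_n|\log(\lambda_n/M)-q_n|\to0$ in probability.

Consider the vector
\[
c_n=R_0+\log\lambda_n-\frac1N\sum_k\log\lambda_k .
\]
By Jensen's inequality, $c_N\ge R_0+2\log(1-t)-o(1)$, which is positive with probability tending to one. On that event $c$ is feasible in \eqref{DF}, and it minimizes $p$ under the last constraint alone. Hence $c=c^\star$.

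For the upper bound, $R(\cJ)=w\bar c$ because the rates are equal. As in Appendix D, it suffices to show that $\Gamma\ge0$ for every $\cI$ with $\theta\le1/r$. Write $q_n=z_n-\delta n/N$. The sequence $z_n$ is nonincreasing, and $z_1-z_N\le\ell-\delta+\delta/N$. So
\[
\mathbb E(z_\xi-z_\zeta)\ge-\theta(\ell-\delta+\delta/N).
\]
The identity $\sum_{n\in\cI}n=w(w+1)/2+\inv(\cI)$ gives $\mathbb E(\zeta-\xi)=N(1/2-\theta)$. Adding the two contributions,
\[
\Gamma\ge\frac\delta2-\frac\ell r-o(1),
\]
uniformly in $\cI$. Thus any fixed integer $r>2\ell/\delta=8\artanh t/(\pi t)$ suffices.

For the lower bound, suppose that two stages are lossless. By Theorem~\ref{exact}(a) and \eqref{Z}, the matrix $Z-R_0I$ has two zero diagonal blocks, so its spectrum is symmetric about zero. Hence $c_1+c_N=2R_0$. For $N\ge3$ this is a nontrivial linear relation among the $\log\lambda_n$. It has probability zero, because the eigenvalues have a joint density.

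Finally, $8\artanh t/(\pi t)$ and $-2\log(1-t)$ increase with $t$. At $\beta=3$ they are less than $2.91$ and $1.723$ respectively, and $1.723<2.5\log2$.

\begin{thebibliography}{99}
\bibitem{DSP}A.~A. D'Amico, L.~Sanguinetti, and D.~P. Palomar, ``Convex separable problems with linear and box constraints in signal processing and communications,'' arXiv preprint, July 2014.
\bibitem{PLC}D.~P. Palomar, M.~A. Lagunas, and J.~M. Cioffi, ``Optimum linear joint transmit-receive processing for MIMO channels with QoS constraints,'' \emph{IEEE Trans. Signal Process.}, vol.~52, 2004.
\bibitem{JHL}Y.~Jiang, W.~W. Hager, and J.~Li, ``Tunable channel decomposition for MIMO communications using channel state information,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.
\bibitem{GMD}Y.~Jiang, J.~Li, and W.~W. Hager, ``Joint transceiver design for MIMO communications using geometric mean decomposition,'' \emph{IEEE Trans. Signal Process.}, vol.~53, 2005.
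\bibitem{Xu}F.~Xu, T.~N. Davidson, J.-K. Zhang, and K.~M. Wong, ``Design of block transceivers with decision feedback detection,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.
\bibitem{SD}M.~B. Shenouda and T.~N. Davidson, ``A framework for designing MIMO systems with decision feedback equalization or Tomlinson-Harashima precoding,'' arXiv:cs/0701169.
\bibitem{Var}M.~K. Varanasi, ``Group detection for synchronous Gaussian code-division multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{KKE}A.~Khina, Y.~Kochman, and U.~Erez, ``Joint unitary triangularization for MIMO networks,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012.
\bibitem{Fang}D.~Fang, ``Optimal precoder design and block-equal QRS decomposition for ML based successive cancellation detection,'' M.A.Sc. thesis, McMaster University, 2013.
\bibitem{LV}C.-H. Liu and P.~P. Vaidyanathan, ``Generalized geometric mean decomposition and DFE transceiver design, Part I: Design and complexity,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012.
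\bibitem{Kly}A.~A. Klyachko, ``Stable bundles, representation theory and Hermitian operators,'' \emph{Selecta Math.}, vol.~4, 1998.
\bibitem{KT}A.~Knutson and T.~Tao, ``The honeycomb model of $GL_n(\mathbb C)$ tensor products I,'' \emph{J. Amer. Math. Soc.}, vol.~12, 1999.
\bibitem{Ful}W.~Fulton, ``Eigenvalues, invariant factors, highest weights, and Schubert calculus,'' \emph{Bull. Amer. Math. Soc.}, vol.~37, 2000.
\bibitem{Kly2}A.~A. Klyachko, ``Random walks on symmetric spaces and inequalities for matrix spectra,'' \emph{Linear Algebra Appl.}, vol.~319, 2000.
\bibitem{LPP}T.~Lam, A.~Postnikov, and P.~Pylyavskyy, ``Schur positivity and Schur log-concavity,'' \emph{Amer. J. Math.}, vol.~129, 2007. Numbering as in arXiv:math/0502446.
\bibitem{Rei}M.~Reineke, ``Dimension expanders via quiver representations,'' \emph{J. Comb. Algebra}, 2024.
\bibitem{KRS}S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samoilenko, ``On sums of projections,'' \emph{Funct. Anal. Appl.}, vol.~36, 2002.
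\bibitem{BLR}M.~Bownik, K.~Luoto, and E.~Richmond, ``A combinatorial characterization of tight fusion frames,'' \emph{Pacific J. Math.}, vol.~275, 2015.
\bibitem{tetris}P.~G. Casazza, M.~Fickus, A.~Heinecke, Y.~Wang, and Z.~Zhou, ``Spectral tetris fusion frame constructions,'' \emph{J. Fourier Anal. Appl.}, vol.~18, 2012.
\bibitem{CFY}X.~Cao, J.~Fang, and Z.~Yao, ``On finite sums of projections and Dixmier's averaging theorem for type II$_1$ factors,'' \emph{J. Funct. Anal.}, 2024.
\bibitem{Ful2}W.~Fulton, ``Eigenvalues of majorized Hermitian matrices and Littlewood--Richardson coefficients,'' \emph{Linear Algebra Appl.}, vol.~319, 2000.
\bibitem{KLM}M.~Kapovich, B.~Leeb, and J.~Millson, ``Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity,'' \emph{J. Differential Geom.}, vol.~81, 2009.
\bibitem{Fra}C.~Franks, ``Operator scaling with specified marginals,'' in \emph{Proc. STOC}, 2018, arXiv:1801.01412.
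\bibitem{PWW}G.~Puccetti, B.~Wang, and R.~Wang, ``Advances in complete mixability,'' \emph{J. Appl. Probab.}, vol.~49, 2012.
\bibitem{BH}M.~R. Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{BS}Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd~ed. Springer, 2010.
\end{thebibliography}
\end{document}
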